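# SYMMETRIC EXTRAPOLATION AS A CHANGE OF CLOCK: AN INSTANCE-WISE LOWER BOUND FOR THE SYMMETRIC PROXIMAL ALTERNATING PREDICTOR-CORRECTOR METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Ma added an extrapolation parameter $\theta$ to the proximal alternating predictor-corrector (PAPC) method for convex-concave saddle-point problems with bilinear coupling and a smooth primal term. They observed that the resulting method, SPAPC, is faster. We determine how much faster it can be on each individual problem. Let $\theta\ge0$ and the step sizes $r,\delta$ satisfy their convergence condition. We prove that the $k$th SPAPC iterate and the $\lceil(1+\theta)k\rceil$th iterate of PAPC with steps $r$ and $\delta/(1+\theta)$ stay within a constant multiple of the initial residual, uniformly in $k$, the dimension and the data. The same holds with the primal-dual hybrid gradient method or the proximal point algorithm in place of PAPC. Consequently, on every problem with a saddle point, SPAPC divides the iteration count of this PAPC from the worst starting point by $1+\theta<2$, up to a change $\eta$ in relative accuracy and $O(\eta^{-2})$ iterations. On quadratic problems, retuning PAPC at a fixed product $r\delta$ lowers the largest asymptotic gain to $\sqrt{1+\theta}$, which is sharp. The comparison fails for general monotone operators.

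**Key words.** Saddle-point problem, primal-dual algorithms, proximal alternating predictor-corrector, lower bound, uniform-in-time error estimate.

**MSC codes.** 90C25, 65K10, 47H05, 65L70

## 1. Introduction.

We study first-order methods for

$$\min_{x\in\mathbb R^n}\max_{s\in\mathbb R^m}\ f(x)+s^TAx-h^*(s).\tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$, $f$ is convex with an $L$-Lipschitz gradient ($L>0$), and $h^*$ is proper, convex and lower semicontinuous. The saddle points $v=(x,s)$ are the zeros of the monotone operator

$$F(v)=\big(\nabla f(x)+A^Ts,\ \partial h^*(s)-Ax\big).$$

With primal step $r$ and dual step $\delta$, the primal-dual hybrid gradient (PDHG) method [4] is

$$x^{k+1}=\mathrm{Prox}_{rf}(x^k-rA^Ts^k),\qquad s^{k+1}=\mathrm{Prox}_{\delta h^*}\big(s^k+\delta A(2x^{k+1}-x^k)\big).\tag{1.2}$$

It is a preconditioned version [8] of the fully implicit proximal point algorithm (PPA),

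$$x^{k+1}=\mathrm{Prox}_{rf}(x^k-rA^Ts^{k+1}),\qquad s^{k+1}=\mathrm{Prox}_{\delta h^*}(s^k+\delta Ax^{k+1}).\tag{1.3}$$

The PAPC method [5, 7, 11] needs only the gradient of $f$. It is the case $\theta=0$ of the symmetric method of Zhou and Ma [18]:

$$\text{(SPAPC)}\quad\begin{cases}\bar x^{k+1}=x^k-(1+\theta)r\,(\nabla f(x^k)+A^Ts^k),\\ s^{k+1}=\mathrm{Prox}_{\delta h^*}(s^k+\delta A\bar x^{k+1}),\\ x^{k+1}=\bar x^{k+1}-rA^T(s^{k+1}-s^k).\end{cases}\tag{1.4}$$

They prove convergence when

$$-1<\theta<1-\frac{rL}{2},\qquad r\delta\|A\|^2<1,\tag{1.5}$$

and their experiments with positive $\theta$ show gains over PAPC and PDHG.

Recent work on these methods enlarges the admissible step sizes [2, 10, 16] or proves worst-case rates on the enlarged regions [6]. Such results leave open whether extrapolation gives a large gain on favorable problems. We therefore ask: *On a given problem, how many iterations can symmetric extrapolation save?*

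Our answer is that $\theta$ changes the speed at which one and the same path is traversed. Assume (1.5) and $\theta\ge0$. Run PAPC with steps $r$ and $\delta/(1+\theta)$, which satisfy its usual convergence condition. From a common starting point $v^0$,

$$\sup_{k\ge0}\big\|v^k_{\rm SPAPC}-v_{\rm PAPC}^{\lceil(1+\theta)k\rceil}\big\|\le C\,r\operatorname{Res}(v^0).\tag{1.6}$$

The norm and the optimality residual are defined in (2.1), and $C$ depends only on $\theta$, $rL$ and $r\delta\|A\|^2$. No strong convexity, error bound or smoothness of $h^*$ is assumed.

Now suppose that a saddle point exists. Let $K(\varepsilon)$ be the number of iterations that a method needs on the given problem to reach relative accuracy $\varepsilon$ from the worst starting point, measured in its contraction norm (Section 3.3). For $0<\eta<\varepsilon<1$ we obtain

$$K_{\rm PAPC}(\varepsilon+\eta)-\frac C{\eta^2}\ \le\ (1+\theta)K_{\rm SPAPC}(\varepsilon)\ \le\ K_{\rm PAPC}(\varepsilon-\eta)+\frac C{\eta^2}.\tag{1.7}$$

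The additive term does not grow with the difficulty of the problem. Thus the left inequality is a lower bound for SPAPC on every instance, and the right one shows that its factor is exact.

Both (1.6) and (1.7) also hold with PDHG or PPA in place of PAPC. For negative $\theta$ in (1.5), they hold for PPA, for PDHG if $r\delta\|A\|^2<1+\theta$, and for PAPC if in addition $rL<2$. For quadratic problems and $\theta\ge0$, we also show that the sharp factor becomes $\sqrt{1+\theta}$ when PAPC may use any steps with product $r\delta$.

The closest earlier results concern the discretization of monotone flows. Kobayashi's inequality [9] bounds the error of $k$ proximal steps by a multiple of $\sqrt k\,r\operatorname{Res}(v^0)$. Rulla [15] and Nochetto, Savaré and Verdi [14] remove the factor $\sqrt k$ when the operator is a subdifferential, which $F$ is not unless $A=0$. Lu [12] derives modified differential equations for minimax algorithms by Taylor expansion under smoothness assumptions; see also [17]. Finally, passing through an error bound, as in [13], transfers linear convergence between methods but squares the iteration count. To our knowledge, estimates of the form (1.6) and (1.7) are new, even between PAPC and PDHG.

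Our treatment of $h^*$ is taken from [14]. We combine it with the half-step staggering familiar from the leapfrog scheme, a three-point inequality for $f$, and an average over time shifts that makes the remaining coupling error summable.

Section 2 collects the tools. Section 3 proves the comparison theorems, Section 4 gives examples on their sharpness, and Section 5 concludes.

## 2. Preliminaries.

This section fixes the family of methods, proves two convexity inequalities, and introduces the flow that all the methods follow.

### 2.1. Notation.

Fix $r,\gamma>0$ with $rL<4$. The following methods are called *matched*, and each is assigned a *time step* $\tau$:

- SPAPC with parameters $\theta$, $r$ and $\delta=(1+\theta)\gamma r$, whenever they satisfy (1.5). Here $\tau=(1+\theta)r$, and $\theta=0$ gives PAPC.
- PDHG with steps $r$ and $\gamma r$, whenever $\gamma r^2\|A\|^2<1$. Here $\tau=r$.
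- PPA with steps $r$ and $\gamma r$. Here $\tau=r$.

We identify a method with its iteration map $T$ and write $\tau_T$ when needed. Define

$$\|v\|^2=\|x\|^2+\frac{\|s\|^2}{\gamma},\qquad \operatorname{Res}(v)^2=\|\nabla f(x)+A^Ts\|^2+\gamma\operatorname{dist}(Ax,\partial h^*(s))^2,\tag{2.1}$$

with $\operatorname{Res}(v)=\infty$ if $\partial h^*(s)$ is empty.

The letters $C$ and $c$ denote positive constants that depend only on $rL$, on $\gamma r^2\|A\|^2$ and on the values of $\theta$ involved. Only upper bounds for $L$ and $\|A\|$ are used, so the constants are uniform over all problems that share admissible bounds.

Replacing $s$, $A$, $h^*$ by $s/\sqrt\gamma$, $\sqrt\gamma A$, $h^*(\sqrt\gamma\,\cdot)$ reduces everything to $\gamma=1$. We use this normalization in the lemmas and proofs of Sections 2 and 3. The dual update of every matched method is then

$$s^{k+1}=s^k+\tau(A\bar x^{k+1}-\xi^{k+1}),\qquad \xi^{k+1}\in\partial h^*(s^{k+1}),\tag{2.2}$$

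where $\bar x^{k+1}=2x^{k+1}-x^k$ for PDHG and $\bar x^{k+1}=x^{k+1}$ for PPA.

We write $g^k=\nabla f(x^k)$, and $\Delta z^k=z^{k+1}-z^k$ for any sequence. The primal update uses the gradient $g^{k+j}$, where $j=0$ for SPAPC and $j=1$ for PDHG and PPA.

### 2.2. Some lemmas.

LEMMA 2.1. *Let $g,g',G$ be the gradients of $f$ at $z,z',X$. Then*

$$\Big\langle g-G,\frac{z+z'}2-X\Big\rangle\ge\frac1L\Big\|\frac{3g+g'}4-G\Big\|^2-\frac12\langle g'-g,z'-z\rangle.$$

*Proof.* Let $B(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle$. The left side equals

$$B(X,z)+\tfrac12B(z,X)+\tfrac12B(z',X)-\tfrac12B(z',z).$$

Apply the standard bound $B(a,b)\ge\|\nabla f(a)-\nabla f(b)\|^2/(2L)$ to the first three terms, and then use the convexity of $\|\cdot\|^2$. For the last term, $B(z',z)\le\langle g'-g,z'-z\rangle$. ∎

The next inequality is the basic device of [14].

LEMMA 2.2. *Let $\xi,\xi',\Xi$ be subgradients of $h^*$ at $s,s',S$, and let $s_\ell=(1-\ell)s+\ell s'$ with $\ell\in[0,1]$. Then*

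$$\langle\xi'-\Xi,s_\ell-S\rangle\ge-(1-\ell)\langle\xi'-\xi,s'-s\rangle.$$

*Proof.* By the subgradient inequalities at $s'$ and $S$, the left side is at least $h^*(s')-h^*(s_\ell)+\langle\xi',s_\ell-s'\rangle$. By convexity, this is at least

$$(1-\ell)\big(h^*(s')-h^*(s)-\langle\xi',s'-s\rangle\big).$$

The subgradient inequality at $s$ finishes the proof. ∎

### 2.3. An augmented flow.

The reference path is an augmented Lagrangian variant of the Arrow–Hurwicz flow [1]. It depends on $r$ but not on $\theta$:

$$\dot Y=-\nabla f(X)-A^TS,\qquad \dot S=AX-\Xi,\qquad X=Y-rA^TS,\quad \Xi\in\partial h^*(S).\tag{2.3}$$

LEMMA 2.3. *If $\operatorname{Res}(v^0)<\infty$, there is a curve $(Y,S)$ on $[0,\infty)$ with Lipschitz constant $\operatorname{Res}(v^0)$ that satisfies (2.3) almost everywhere and has $(X(0),S(0))=v^0$.*

*Proof.* Consider the continuous map $(Y,S)\mapsto(\nabla f(X)+A^TS,-AX)$. For two points, let $a$, $b$, $z$ be the differences of $A^TS$, $\nabla f(X)$, $X$. The inner product that defines monotonicity equals

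$$\langle b,z\rangle+r\langle b,a\rangle+r\|a\|^2\ge\|b\|^2/L+r\langle b,a\rangle+r\|a\|^2\ge0,$$

since $rL<4$. Adding $(0,\partial h^*(S))$ therefore gives a maximal monotone operator $\mathcal A$.

For such an operator and $W(0)\in\operatorname{dom}\mathcal A$, the inclusion $-\dot W\in\mathcal A(W)$ has a global solution with Lipschitz constant $\operatorname{dist}(0,\mathcal A(W(0)))$ [3, Theorem 3.1]. Here that distance is $\operatorname{Res}(v^0)$. ∎

## 3. Comparison of the matched methods.

We first derive summability estimates from contraction. We then compare the iterates and convert that comparison into bounds on iteration counts.

### 3.1. Contractive properties.

Put $\|v\|_T=\|v\|$ for PPA and $\|v\|_T^2=\|v\|^2-2r\langle x,A^Ts\rangle$ for PDHG. For SPAPC put

$$\|v\|_T^2=\|x-\theta rA^Ts\|^2+\|s\|^2-\theta r\tau\|A^Ts\|^2,\tag{3.1}$$

which is $\tau$ times the squared $H$-norm of [18].

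The step-size conditions make these forms positive definite. Each differs from $\|v\|^2$ by at most $Cr\|A^Ts\|\,\|v\|$. Hence

$$c\|v\|\le\|v\|_T\le C\|v\|,\qquad \big|\|v\|_T-\|v\|\big|\le Cr\|A^Ts\|.\tag{3.2}$$

The following lemma is a two-orbit version of the contraction inequalities in [8, 18], with the monotonicity terms retained.

LEMMA 3.1. *Take two orbits of a matched method $T$, and let $[\,\cdot\,]$ denote the difference of corresponding quantities. Then*

$$\begin{aligned}\|[v^k]\|_T^2-\|[v^{k+1}]\|_T^2\ge c\Big(&\|[\Delta v^k]\|^2+r^2\|A^T[s^k]\|^2\\&+r\langle[g^{k+j}],[x^{k+j}]\rangle+r\langle[\xi^{k+1}],[s^{k+1}]\rangle\Big).\end{aligned}\tag{3.3}$$

*Proof.* We omit the brackets and the index $k$, and mark the index $k+1$ by $+$.

For SPAPC put $a=A^Ts$, $b=A^T\Delta s$ and $d=g+a$, so that $\Delta x=-\tau d-rb$. In one step, the three terms of (3.1) decrease by

$$\begin{gathered}2\tau\langle d+b,x-\theta ra\rangle-\tau^2\|d+b\|^2,\\ 2\tau\langle\xi^+,s^+\rangle-2\tau\langle x-\tau d,a+b\rangle+\|\Delta s\|^2,\\ \theta r\tau\big(2\langle a,b\rangle+\|b\|^2\big).\end{gathered}$$

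Their sum is

$$2\tau\langle\xi^+,s^+\rangle+\tau\Big(2\langle g,x\rangle-2r\langle g,d\rangle+(1-\theta)r\|d\|^2\Big)+\|\Delta s\|^2-r\tau\|b\|^2.$$

Since $\|g\|^2\le L\langle g,x\rangle$ and $rL<2(1-\theta)$, the large parenthesis is at least $c(\langle g,x\rangle+r\|d\|^2)$. Since $r\tau\|A\|^2<1$, the last two terms add up to at least $c\|\Delta s\|^2$. The relations $a=d-g$ and $\Delta x=-\tau d-rb$ now give (3.3).

For PDHG and PPA, let $P$ be the symmetric matrix of $\|\cdot\|_T^2$. Each orbit satisfies $P(v^k-v^{k+1})\in rF(v^{k+1})$. The left side of (3.3) is therefore

$$\|\Delta v\|_T^2+2r\langle g^+,x^+\rangle+2r\langle\xi^+,s^+\rangle.$$

The primal update gives $r\|A^Ts\|\le r\|g^+\|+C\|\Delta v\|$. Together with $\|g^+\|^2\le L\langle g^+,x^+\rangle$, this proves (3.3). ∎

LEMMA 3.2. *Every orbit of a matched method satisfies*

$$r\operatorname{Res}(v^{k+1})\le C\|\Delta v^k\|.\tag{3.4}$$

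*Suppose that $\kappa:=r\operatorname{Res}(v^0)<\infty$. Let $\xi^0$ be the point of $\partial h^*(s^0)$ nearest to $Ax^0$, and define $\omega_k\ge0$ by*

$$\omega_k^2=\|\Delta v^{k+1}-\Delta v^k\|^2+r^2\|A^T\Delta s^k\|^2+r\langle\Delta g^k,\Delta x^k\rangle+r\langle\Delta\xi^k,\Delta s^k\rangle.$$

*Then*

$$\sup_k\|\Delta v^k\|\le C\kappa,\qquad \sum_{k\ge0}\omega_k^2\le C\kappa^2,\qquad r\|\Delta g^k\|\le2\omega_k.\tag{3.5}$$

*Proof.* Let $F^k=(g^k+A^Ts^k,\ \xi^k-Ax^k)\in F(v^k)$. In each method, both $\bar x^{k+1}-x^{k+1}$ and $\Delta x^k+\tau(g^{k+1}+A^Ts^{k+1})$ have norm at most $C\|\Delta v^k\|$. With (2.2), this gives $r\|F^{k+1}\|\le C\|\Delta v^k\|$ and hence (3.4).

Next we show that $\|\Delta v^0\|\le C\kappa$. For PDHG and PPA, monotonicity gives

$$\|\Delta v^0\|_T^2=-r\langle F^1,\Delta v^0\rangle\le-r\langle F^0,\Delta v^0\rangle\le\kappa\|\Delta v^0\|.$$

For SPAPC we have $\|\bar x^1-x^0\|\le C\kappa$. Since $s^0=\mathrm{Prox}_{\tau h^*}(s^0+\tau\xi^0)$, it follows that $\|\Delta s^0\|\le\tau\|A\bar x^1-\xi^0\|\le C\kappa$. The bound on $\Delta x^0$ then follows from (1.4).

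Apply Lemma 3.1 to the orbits $(v^{k+1})$ and $(v^k)$ and sum over $k$. This bounds $\sup_k\|\Delta v^k\|$ and every term of $\sum_k\omega_k^2$, except possibly the two inner products in $\omega_0^2$. Their sum is $r\langle F^1-F^0,\Delta v^0\rangle\le C\kappa^2$. Finally, $r^2\|\Delta g^k\|^2\le rL\,\omega_k^2\le 4\omega_k^2$. ∎

### 3.2. Comparison of the iterates.

THEOREM 3.3. *Let $T$ and $U$ be matched methods. For every $v^0$ and all $k,l\ge0$,*

$$\|T^kv^0-U^lv^0\|\le C\big(r+|k\tau_T-l\tau_U|\big)\operatorname{Res}(v^0).\tag{3.6}$$

*Proof.* We may assume that $\kappa=r\operatorname{Res}(v^0)$ is finite. By the Lipschitz bound in Lemma 2.3, it suffices to prove that each matched method satisfies

$$\|v^N-(X(N\tau),S(N\tau))\|\le C\kappa\qquad\text{for all }N\ge0.\tag{3.7}$$

Put $w_k=\omega_k+\omega_{k+1}+\omega_{k+2}$, so that $\sum_kw_k^2\le C\kappa^2$. We write $O(w_k)$ for a vector of norm at most $Cw_k$.

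*Step 1: a common form.* SPAPC and PPA satisfy

$$\Delta x^k=-\tau d^k-rA^T\Delta s^k,\qquad \bar x^{k+1}=x^{k+1}+O(w_k),\qquad d^k:=g^{k+j}+A^Ts^k.\tag{3.8}$$

So does PDHG after we rename $(x^{k+1},g^{k+1})$ as $(x^k,g^k)$, leaving $s^k$, $\xi^k$ and $\bar x^k$ unchanged. By (3.5), this renaming moves each iterate by at most $C\kappa$, so it does not affect (3.7).

In all cases the following bounds hold for $i\in\{k,k+1\}$:

$$\begin{gathered}\|\Delta x^{k+1}-\Delta x^k\|+r\|A^T\Delta s^k\|+r\|\Delta g^i\|+r\|\Delta d^k\|\le Cw_k,\\ r\langle\Delta g^i,\Delta x^i\rangle+r\langle\Delta\xi^k,\Delta s^k\rangle\le Cw_k^2,\qquad \tau\|d^k\|\le C\kappa.\end{gathered}\tag{3.9}$$

*Step 2: staggered interpolation.* Let $y^k=x^k+rA^Ts^k$, so that $y^{k+1}=y^k-\tau d^k$. For $t=(k+\ell)\tau$ with $\ell\in[0,1]$, define

$$\begin{aligned}s(t)&=s^k+\ell\Delta s^k,& y(t)&=y^{k+1}+(\tfrac12-\ell)\tau d^k-\tfrac12\ell^2\tau\Delta d^k,\\ g(t)&=g^{k+j}+\ell\Delta g^{k+j},& x(t)&=y(t)-rA^Ts(t).\end{aligned}$$

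These curves are continuous, with $y(k\tau)=(y^k+y^{k+1})/2$. They satisfy

$$\dot y=-g(t)-A^Ts(t),\qquad \dot s=A\bar x^{k+1}-\xi^{k+1}.$$

Let $m^k=(x^k+x^{k+1})/2$. By (3.8) and (3.9),

$$\bar x^{k+1}=x(t)+(\ell-\tfrac12)\tau d^k+O(w_k),\tag{3.10}$$

$$x(t)=m^k+\ell\Delta x^{k+j}+O(w_k)=m^{k+1}-(1-\ell)\Delta x^{k+j}+O(w_k).\tag{3.11}$$

*Step 3: a differential inequality.* Fix a shift $u\in[0,\tau]$, and evaluate $X,Y,S,\Xi$ and $G=\nabla f(X)$ at time $t+u$. Put

$$p=y(t)-Y,\qquad q=s(t)-S,\qquad a=A^Tq,\qquad b=g(t)-G.$$

Then $\dot p=-a-b$ and $p=x(t)-X+ra$. For almost every $t$,

$$\begin{aligned}\frac12\frac{d}{dt}\big(\|p\|^2+\|q\|^2\big)={}&-\langle b,x(t)-X\rangle-r\langle b,a\rangle-r\|a\|^2\\&+\langle\bar x^{k+1}-x(t),a\rangle-\langle\xi^{k+1}-\Xi,q\rangle.\end{aligned}\tag{3.12}$$

By Lemma 2.2 and (3.9), we have $-\langle\xi^{k+1}-\Xi,q\rangle\le Cw_k^2/r$.

For the first term, write $b=(1-\ell)(g^{k+j}-G)+\ell(g^{k+j+1}-G)$ and pair the two parts with the two expressions in (3.11). Each of $g^k,g^{k+1},g^{k+2}$ is within $Cw_k/r$ of $g(t)$. Therefore

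$$\begin{aligned}\langle b,x(t)-X\rangle\ge{}&(1-\ell)\langle g^{k+j}-G,m^k-X\rangle+\ell\langle g^{k+j+1}-G,m^{k+1}-X\rangle\\&-\ell(1-\ell)\langle\Delta g^{k+j},\Delta x^{k+j}\rangle-Cw_k(\|b\|+w_k/r)\\ \ge{}&\|b\|^2/L-Cw_k(\|b\|+w_k/r).\end{aligned}$$

The last step uses Lemma 2.1 twice, together with (3.9). The lemma applies because $x^{k+j}$ is an endpoint of the segment with midpoint $m^k$.

Since $rL<4$,

$$\|b\|^2/L+r\langle b,a\rangle+r\|a\|^2\ge cr(\|a\|^2+\|b\|^2).$$

Insert these bounds and (3.10) into (3.12), and apply Young's inequality. This gives

$$\frac12\frac{d}{dt}\big(\|p\|^2+\|q\|^2\big)\le-cr\|a\|^2+\frac{Cw_k^2}{r}+(\ell-\tfrac12)\tau\langle d^k,a\rangle.\tag{3.13}$$

*Step 4: averaging over the shift.* Let $\Phi_k$ be the mean of $\|p\|^2+\|q\|^2$ over $u\in[0,\tau]$ at $t=k\tau$. Let $\alpha_k^2$ be the mean of $\|a\|^2$ over the square $Q_k=[k\tau,(k+1)\tau]\times[0,\tau]$ of pairs $(t,u)$. Integrating (3.13) and averaging in $u$ gives

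$$\tfrac12\Phi_N+cr^2\sum_{k<N}\alpha_k^2\le\tfrac12\Phi_0+C\kappa^2+J_N,\tag{3.14}$$

where

$$J_N=\tau^2\sum_{k<N}\Big\langle d^k,\ A^T\!\int_0^1(\ell-\tfrac12)(s-\bar S)((k+\ell)\tau)\,d\ell\Big\rangle,\qquad \bar S(t)=\frac1\tau\int_t^{t+\tau}S.$$

The purpose of the average is that the inner integral becomes an exact difference. Define

$$z_k=A^T\int_0^16\ell(1-\ell)\big(s^k-S((k+\ell)\tau)\big)\,d\ell.$$

Use $\tau\dot{\bar S}(t)=S(t+\tau)-S(t)$ and the identity

$$\int_0^1(\ell-\tfrac12)\phi\,d\ell=\frac12\int_0^1\ell(1-\ell)\phi'\,d\ell.$$

Together with summation by parts, they yield

$$J_N=\frac{\tau^2}{12}\sum_{k<N}\langle d^k,z_{k+1}-z_k\rangle=\frac{\tau^2}{12}\Big(\langle d^N,z_N\rangle-\langle d^0,z_0\rangle-\sum_{k<N}\langle\Delta d^k,z_{k+1}\rangle\Big).$$

We need two bounds on $z_k$. First, $6\ell(1-\ell)$ is a probability density bounded by $3/2$. Jensen's inequality therefore gives $\tau\|z_k\|\le C\sqrt{\Phi_k}$.

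Second, if $(t,u)$ is uniform on $Q_k$, then $(t+u)/\tau-(k+1)$ has density $1-\ell\ge\ell(1-\ell)$ at each $\ell\in[0,1]$. Hence

$$\|z_{k+1}\|^2\le\frac6{\tau^2}\iint_{Q_k}\|A^T(s^{k+1}-S(t+u))\|^2\,dt\,du\le12\alpha_k^2+12\|A^T\Delta s^k\|^2.$$

These two bounds and (3.9) give

$$J_N\le C\kappa\big(\sqrt{\Phi_N}+\sqrt{\Phi_0}\big)+C\sum_{k<N}w_k(r\alpha_k+w_k).$$

By Lemma 2.3 and (3.9), $\Phi_0\le C\kappa^2$. Young's inequality now absorbs the terms with $\Phi_N$ and $\alpha_k$ into the left side of (3.14). Thus $\Phi_N\le C\kappa^2$, with $C$ independent of $N$.

Finally, $\|y(N\tau)-y^N\|\le C\kappa$, and the flow moves by at most $C\kappa$ in time $\tau$. This proves (3.7). ∎

Taking $T$ to be SPAPC and $U$ to be PAPC gives (1.6).

### 3.3. Iteration counts and convergence rates.

Assume from now on that the closed convex set $\mathcal S$ of saddle points is nonempty. Fix $v^*\in\mathcal S$, $R\in(0,\infty]$ and $\rho\in(0,\infty)$. Let $D_T(v)$ be the distance from $v$ to $\mathcal S$ in the norm $\|\cdot\|_T$, and define

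$$\begin{gathered}\Omega_T=\{v:\ \|v-v^*\|_T\le R,\ D_T(v)\le\rho\},\qquad E_T(k)=\sup_{v\in\Omega_T}D_T(T^kv),\\ K_T(\varepsilon)=\inf\{k\ge0:\ E_T(k)\le\varepsilon\rho\}.\end{gathered}$$

The problem is fixed in these definitions, and only the starting point varies. By Lemma 3.1, $T$ is nonexpansive in $\|\cdot\|_T$. Hence $\Omega_T$ is invariant, and $D_T$ is nonincreasing along orbits.

THEOREM 3.4. *Let $T$ and $U$ be matched methods on a problem with a saddle point. For all integers $M\ge1$ and $N\ge0$,*

$$E_U\Big(2M+\Big\lceil(N+M)\frac{\tau_T}{\tau_U}\Big\rceil\Big)\le E_T(N)+\frac{C\,E_U(M)}{\sqrt M}.\tag{3.15}$$

*In particular, for $\varepsilon>0$ and $0<\eta\le1$,*

$$\tau_UK_U(\varepsilon+\eta)\le\tau_TK_T(\varepsilon)+Cr\eta^{-2}.\tag{3.16}$$

*Proof.* Lemma 3.1, applied to two constant orbits, shows that $A^Ts^*$ is the same at all saddle points. Put $\pi(v)=r\|A^T(s-s^*)\|$. By (3.2),

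$$\big|\|v-v^*\|_T-\|v-v^*\|_U\big|+|D_T(v)-D_U(v)|\le C\pi(v).\tag{3.17}$$

Comparing an orbit of either method with the nearest saddle point in (3.3), and using (3.4), gives

$$\sum_{k\ge1}\big(r^2\operatorname{Res}(v^k)^2+\pi(v^k)^2\big)\le C\,D_U(v^0)^2.\tag{3.18}$$

Let $v\in\Omega_U$ and $e=E_U(M)/\sqrt M$. Apply (3.18) to the $U$-orbit of $U^Mv$. There is an $i\in(M,2M]$ such that $w=U^iv$ satisfies

$$w\in\Omega_U,\qquad D_U(w)\le E_U(M),\qquad r\operatorname{Res}(w)+\pi(w)\le Ce.$$

By (3.17), $w$ violates each constraint of $\Omega_T$ by at most $Ce$. Move it toward $v^*$ until the first constraint holds; this does not increase $D_T$. Then move it toward its $\|\cdot\|_T$-projection onto $\mathcal S$ until the second holds; this does not increase the distance to $v^*$. Thus $w$ is within $Ce$ of $\Omega_T$, and nonexpansiveness gives

$$D_T(T^kw)\le E_T(N)+Ce\qquad\text{for all }k\ge N.$$

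By (3.18) for the $T$-orbit of $w$, some $k\in(N,N+M]$ has $\pi(T^kw)\le Ce$. Let $l=\lceil k\tau_T/\tau_U\rceil$. Theorem 3.3 and (3.17) yield

$$D_U(U^{i+l}v)\le D_U(T^kw)+Ce\le E_T(N)+Ce.$$

This proves (3.15). For (3.16), we may assume that $K_T(\varepsilon)$ is finite. Take $N=K_T(\varepsilon)$ and $M=\lceil C^2\eta^{-2}\rceil$, and use $E_U(M)\le\rho$. ∎

Applying (3.16) in both directions gives (1.7). The theorem also transfers convergence rates together with their leading constants.

COROLLARY 3.5. *Let $T$ and $U$ be as in Theorem 3.4.*

*(a) If $E_T(k)\sim\Gamma(k\tau_T)^{-\alpha}$ as $k\to\infty$, with $\Gamma,\alpha>0$, then $E_U(k)\sim\Gamma(k\tau_U)^{-\alpha}$.*

*(b) Let $\Gamma\ge1$ and $0<\mu r<1$. Suppose that $D_T(T^kv)\le\Gamma e^{-\mu k\tau_T}D_T(v)$ for all $k$ whenever $\|v-v^*\|_T\le R$. Then $D_U(U^kv)=O(e^{-\mu'k\tau_U})$ as $k\to\infty$ whenever $\|v-v^*\|_U\le R$, where*

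$$\mu'=\mu\,\frac{\Lambda-\log(\Gamma+C)}{\Lambda+C},\qquad\Lambda=\frac12\log\frac1{\mu r}.$$

*In particular, $\mu'/\mu\to1$ as $\mu r\to0$ with $\Gamma$ bounded.*

*Proof.* (a) Fix a small $\beta>0$. For large $k$ let $M=\lfloor\beta k\rfloor$, and take the largest $N$ for which the argument on the left of (3.15) is at most $k$. Then $N\tau_T\ge(1-C\beta)k\tau_U$ and

$$E_U(k)\le E_T(N)+CE_U(M)/\sqrt M.$$

This improves any bound $E_U(k)=O(k^{-\sigma})$ to $O(k^{-\min\{\alpha,\sigma+1/2\}})$. Starting from $\sigma=0$, we reach $\sigma=\alpha$ in finitely many steps. The last term is then $o(k^{-\alpha})$, and letting $\beta\to0$ gives $\limsup_k\,(k\tau_U)^\alpha E_U(k)\le\Gamma$.

For the lower limit, exchange $T$ and $U$ in (3.15), take $N=k$ and the same $M$, and let $\beta\to0$.

(b) Take $M=\lceil1/(\mu r)\rceil$ and $N=\lceil\Lambda/(\mu\tau_T)\rceil$ in (3.15), which holds for every $\rho$. A fixed block of at most $(\Lambda+C)/(\mu\tau_U)$ steps of $U$ then multiplies $D_U$ by at most $(\Gamma+C)e^{-\Lambda}$. Iterating this block proves the claim when $\mu'>0$. Otherwise the claim is trivial. ∎

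### 3.4. Retuning PAPC on quadratic problems.

For $\theta>0$, the matched PAPC uses a smaller step-size product than SPAPC. On quadratic problems, the unused part can be converted into speed.

THEOREM 3.6. *Let $f$ be quadratic, let $h^*$ be the sum of a convex quadratic and the indicator function of an affine subspace, and suppose that a saddle point exists. Let $T$ be SPAPC with parameters satisfying (1.5) and $\theta\ge0$. Let $U$ be PAPC with steps*

$$r'=\sqrt{1+\theta}\;r,\qquad\delta'=\delta/\sqrt{1+\theta}.$$

*Then, for $\varepsilon>0$ and $0<\eta\le1$,*

$$K_U(\varepsilon+\eta)\le\big(\sqrt{1+\theta}+\eta\big)K_T(\varepsilon)+C\eta^{-2}.\tag{3.19}$$

*Proof.* We have $r'\delta'=r\delta$ and $r'L<2(1-\theta)\sqrt{1+\theta}\le2$, so $U$ is admissible. It has the same $\gamma$ as $T$. Thus $T$ is matched with the PPA map $J=(I+rF)^{-1}$, and $U$ is matched with $J'=(I+r'F)^{-1}$.

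Translate a saddle point to the origin, so that $J$ and $J'$ are linear. Put $\nu=r/r'$. The resolvent identity $J'=J(\nu I+(1-\nu)J')$ gives

$$J'=\sum_{i\ge1}\nu(1-\nu)^{i-1}J^i.$$

Hence $(J')^k$ is the expectation of $J^{Z_k}$, where $Z_k$ is the time of the $k$th success in independent trials with success probability $\nu$. Since the distance to $\mathcal S$ is convex,

$$E_{J'}(k)\le E_J(N)+\rho\,\mathbb P(Z_k<N).$$

The event $Z_k<N$ requires at least $k$ successes in $N$ trials. If $k\ge(\nu+\eta)N+\eta^{-2}$, Chebyshev's inequality bounds its probability by $N/(4(k-\nu N)^2)\le\eta$. Therefore

$$K_{J'}(\varepsilon+\eta)\le(\nu+\eta)K_J(\varepsilon)+\eta^{-2}+1.$$

Combining this with (3.16) for the pairs $(T,J)$ and $(J',U)$ gives

$$K_U(\varepsilon+3\eta)\le(\nu+\eta)(1+\theta)K_T(\varepsilon)+C\eta^{-2}.$$

Since $\nu(1+\theta)=\sqrt{1+\theta}$, replacing $\eta$ by $\eta/3$ proves (3.19). ∎

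## 4. Examples.

The following examples show which parts of the results cannot be improved. We return to the original variables and take $R=\infty$.

### 4.1. Sharpness of the bounds.

Let $\theta\ge0$, $n=m=1$ and $A=0$. For small $\mu>0$ put

$$f(x)=\frac{\mu x^2}{2(1+\theta)r},\qquad h^*(s)=\frac{\mu s^2}{2\delta}.$$

SPAPC has $E(k)/\rho=(1+\mu)^{-k}$. PAPC with steps $r',\delta'$ has

$$E(k)/\rho=\max\Big\{\Big|1-\frac{\mu r'}{(1+\theta)r}\Big|,\ \Big(1+\frac{\mu\delta'}{\delta}\Big)^{-1}\Big\}^k.$$

If $r'=r$, then as $\mu\to0$ PAPC needs at least $1+\theta-o(1)$ times as many iterations as SPAPC, whatever $\delta'$ is.

If $r'\delta'\le r\delta$, then one of $r'/((1+\theta)r)$ and $\delta'/\delta$ is at most $(1+\theta)^{-1/2}$. PAPC then needs at least $\sqrt{1+\theta}-o(1)$ times as many iterations. Hence no choice of steps with $r'\delta'\le r\delta$ lowers the factor in (3.19).

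The choice $A=0$ is inessential. Appending a block $\sigma s_2x_2$ with the constraint $s_2=0$ gives any prescribed $\|A\|=\sigma$, and both methods solve that block in one step.

The order of the bound (1.6) is also optimal, even in the limit $k\to\infty$. Take $A=0$, $h^*=0$, $f(x)=\max\{x,0\}^2/(2r)$, $0<\theta<1/2$ and $x^0>0$. After one step, PAPC stops at $x=0$ and SPAPC stops at $x=-\theta x^0$. Their distance remains $\theta r\operatorname{Res}(v^0)$.

### 4.2. The matching rule is unique.

Suppose that (1.6) holds for PAPC with steps $r',\delta'$ and index $\lceil\chi k\rceil$, where $\chi>0$. Suppose also that one constant serves all scalar problems with small $L$ and $|A|$.

First take $A=0$, $f(x)=\mu x^2/2$, $h^*(s)=\mu s^2/2$ and $v^0=(1,1)$. Setting $k=\lfloor1/\mu\rfloor$ and letting $\mu\to0$ gives

$$\chi r'=(1+\theta)r,\qquad\chi\delta'=\delta.$$

Next take $f=h^*=0$ and $A=\mu$. The two iteration matrices have determinants $1-r\delta\mu^2$ and $1-r'\delta'\mu^2$. Their powers are uniformly bounded by Lemma 3.1, and corresponding powers differ by $O(\mu)$ by assumption. Comparing determinants at $k=\lfloor\mu^{-2}\rfloor$ gives $\chi r'\delta'=r\delta$.

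These three equations force $r'=r$, $\chi=1+\theta$ and $\delta'=\delta/(1+\theta)$. In particular, two methods can discretize the same unaugmented Arrow–Hurwicz flow and still fail to satisfy (1.6).

### 4.3. Monotonicity is not enough.

Take $f=0$, $A=0$ and $s\in\mathbb R^2$. Replace $\partial h^*$ by $\mu$ times the rotation through a right angle, and replace the proximal map by the resolvent. This operator is maximal monotone, and Lemmas 3.1 and 3.2 remain valid.

One SPAPC step divides $\|s\|^2$ by $1+\delta^2\mu^2$. One step of the matched PAPC divides it by $1+\delta^2\mu^2/(1+\theta)^2$. Start from $\|s^0\|=1$ and take $k=\lfloor\mu^{-2}\rfloor$ in (1.6). As $\mu\to0$, the two values of $\|s\|^2$ tend to

$$e^{-\delta^2}\qquad\text{and}\qquad e^{-\delta^2/(1+\theta)},$$

while the initial residual tends to zero. The ratio of the iteration counts tends to $(1+\theta)^2$.

Thus (1.6) and (1.7) fail for every $\theta\ne0$. They cannot be deduced from contraction inequalities that use only monotonicity.

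## 5. Conclusion.

Under (1.5) and for $\theta\ge0$, SPAPC follows the path of PAPC with steps $r$ and $\delta/(1+\theta)$, at $1+\theta$ times the speed. The error stays proportional to the initial residual for all time. On every problem with a saddle point, the gain over this PAPC is therefore $1+\theta$ in the sense of (1.7). On quadratic problems, the largest asymptotic gain over PAPC with the same step-size product is $\sqrt{1+\theta}$.

Two cases are not settled here. For nonquadratic problems and PAPC retuned subject to $r'\delta'\le r\delta$, we have only placed the largest gain between $\sqrt{1+\theta}$ and $1+\theta$. For negative $\theta$ with $rL\ge2$ or $r\delta\|A\|^2\ge1+\theta$, the theorems compare SPAPC with PPA but not with PAPC.
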